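\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=28mm]{geometry}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{Sa}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Kor}{Corollary}[section]

\begin{document}

\title{A consistent and rate-optimal test of the effect of disease duration on mortality when the onset is not observed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a semi-Markovian illness-death history, the mortality of the ill depends on the duration of the disease as well as on age. Radloff et al.\ (2021) test for this dependence asymptotically, for smooth intensities and exactly known durations. We give a test that also applies when the disease is only detected at visits, so that no duration is ever observed. It keeps its level at every sample size, without smoothness or density assumptions. It is consistent against every alternative if visits can occur in every age interval, and otherwise no test is. We then determine the minimax separation rate for intensities of H\"older smoothness $s$. The rate is $n^{-s/(2s+3)}$ for one visit per person and $(n\log n)^{-s/(2s+3)}$ for Poisson visits, and it is faster by a power of $n$ for clustered visits. The bounds are uniform in the visit frequency. The rate $n^{-s/(2s+1)}$ of exact observation is reached precisely when each person has at least of order $n^{1/(2s+1)}$ visits. One test, which knows neither $s$ nor the law of the visits, attains all these rates up to a power of $\log\log n$, and this loss is unavoidable.
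\end{abstract}

\section{Introduction}

A Markovian multi-state history has transition intensities that depend on age alone. A semi-Markovian one lets them depend also on the time spent in the current state. The difference matters for chronic diseases, where a mortality forecast may have to account for how long a person has been ill. \citet{Radloff} study this question for dementia. They compare the kernel estimator of \citet{NL} with a Markovian one on a random grid and penalise the maximum as in \citet{Gozalo}. Their Theorem 3.4 gives a $\chi^2_1$ limit under the hypothesis and consistency against fixed alternatives that are visible on a chosen rectangle. It needs a twice differentiable intensity, a differentiable positive exposure density and an undersmoothing bandwidth. Other asymptotic tests use cumulative intensities \citep{MU} or families of log-rank statistics \citep{TP}. In the illness-death model the hypothesis amounts to quasi-independence of the ages at onset and at death, for which \citet{Fernandez} give an omnibus kernel test.

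All these tests assume that the transition times are recorded. The onset of dementia, however, is usually known only to lie between two examinations. For such data, \citet{Commenges} choose between Markov and semi-Markov models by cross-validation, and \citet{Kapetanakis} fit a parametric semi-Markov model. We know of no omnibus test for this situation, nor of a result on how small an effect can be detected.

Our Theorem \ref{main} supplies both, and contains exactly observed durations as a special case. We compute log-rank statistics on dyadic grids for age and onset age. Two thirds of the sample select a weight function and the last third evaluates it. Such splitting is used by \citet{KR}, and standardisation by a regularised second moment by \citet{Hagrass}. The level follows from a supermartingale over risk sets, an idea that \citet{terSchure} and \citet{deRoos} use for two samples, combined with an inequality of \citet{Delyon}. The main work is to show how much of the duration effect survives the coarsening by visits (Theorem \ref{signal}). This is an inverse problem whose operator is unknown, and in which the exposure density and the age effect need not be smooth. The lower bounds use the method of random signs \citep{IS}, and for adaptation the mixture over resolutions of \citet{Spokoiny}. The exponent for one visit agrees with that of Gaussian inverse problems of degree one \citep[cf.][]{ISS}. A logarithmic gain from close examinations is known for estimating an interval-censored distribution function \citep{Birge,GK}.

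\section{Semi-Markov Model, Visits and Hypothesis}

\subsection{Histories and their observation}

Age $t$ runs through $[0,1]$, and one type of transition is fixed. As in \citet{Radloff}, $N(t)$ counts the uncensored transitions, $Y(t)$ indicates being at risk, and $D(t)$ is the duration in the current state just before $t$. On $\{Y(t)=1\}$ the state was entered at age $O(t):=t-D(t)<t$. We distinguish two kinds of design.

In the \emph{exact design}, $(N,Y,D)$ is observed. The history may be any censored semi-Markov process, with repeated entries into the state. We put $L=R=O(t)$.

In a \emph{visit design}, the state is a chronic disease. It begins at an age $O>0$, if at all, and ends with death. Visits are scheduled at random ages $0<V_1<V_2<\dots$, finitely many of them in $[0,1]$, and $V_0:=0$. We observe the age at death or censoring, which of the two occurred, and the earlier visits together with the state found at each. For an age $u$, let $R(u)$ be the first visit at or after $u$, infinite if there is none, and let $L(u)$ be the largest $V_k<u$. Then $R:=R(O)$ is the age at diagnosis. With $L:=L(O)$, all that is known about the onset of a diagnosed person is $L<O\le R$.

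\subsection{Intensity process}

Fix a constant $K\ge3$. It will not be used by the test. Throughout we assume:
\begin{itemize}
\item[(M)] There is a filtration satisfying the usual conditions such that $N$ and the counting process of the visits are adapted, $Y$ and $D$ are predictable, and $M(t):=N(t)-\int_0^t\alpha(v,D(v))Y(v)\,dv$ is a martingale. The function $\alpha$ is measurable with $0\le\alpha\le K$.
\end{itemize}
\citet[Theorem 2.1]{Radloff} verify the martingale property for the progressive model with independent right-censoring and for semi-Markov processes. It is preserved when independent visits are added to the filtration.

It is convenient to use onset age in place of duration. We write
\[
a(t,u):=\alpha(t,t-u),\qquad \Phi_t(du):=P(Y(t)=1,\ O(t)\in du).
\]
If the visits are independent of $(N,Y,D)$, then for bounded measurable $g$ and $\tau<t$,
\begin{equation}\label{joint}
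\IE\big[Y(t)\I_{\{R\le\tau\}}g(O,L,R)\big]=\IE\sum_{k\ge1:\,V_k\le\tau}\ \int_{(V_{k-1},V_k]}g(u,V_{k-1},V_k)\,\Phi_t(du).
\end{equation}

\subsection{Assumptions and hypotheses}

The hypotheses are
\begin{align*}
H_0&:\ \text{there is a function $\beta$ with } a(t,u)=\beta(t)\ \text{ for $\Phi_t(du)\,dt$-almost all }(t,u),\\
H_1&:\ \text{there is no such function.}
\end{align*}
The level of the test needs only (M). For consistency in a visit design we use:
\begin{itemize}
\item[(I)] The scheduled visits are independent of $(N,Y,D)$.
\item[(F)] Every open subinterval of $(0,1)$ contains a visit with positive probability.
\end{itemize}
The remaining assumptions serve only the rates. Fix $t_0\in\{1/2,1/4,\dots\}$ and let $\X:=\{(t,u):t_0<t\le1,\ 0<u<t\}$. For functions of $(t,u)$, norms and inner products are those of $L^2(\X)$. The distance of $a$ from the functions of age alone is
\[
\rho:=\|a^\circ\|,\qquad a^\circ(t,u):=a(t,u)-\frac1t\int_0^ta(t,v)\,dv .
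\]
\begin{itemize}
\item[(D)] For $t>t_0$, $\Phi_t$ has a density $q(t,\cdot)$, and $1/K\le q\le K$ on $\X$.
\item[(S)] For some $s>0$ we have $a(t,u)=\beta(t)+a_1(t,u)$, where $\beta$ is measurable and $a_1$ is defined on $[0,1]^2$. The partial derivatives of $a_1$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $K$. Those of the highest order are H\"older continuous with exponent $s+1-\lceil s\rceil$ and constant $K$.
\end{itemize}
We consider three designs. Each has a factor $\kappa(h)$, which will measure the share of information that is left about features of width $h$.
\begin{itemize}
\item[(V0)] The design is exact. Put $\kappa(h):=1$.
\item[(V1)] (I) holds and there is one visit, whose density $p_1$ on $(0,1)$ lies between $1/K$ and $K$. Put $\kappa(h):=h^2$.
\item[(V2)] (I) holds and the visits form an unbounded sequence with frequency $\lambda\ge1$ and gap index $\nu>0$, in the following sense. The density of $V_1$ at $r$ is at most $K\lambda e^{-\lambda r/K}$. The mean measure of the pairs $(V_k,V_{k+1})$, $k\ge1$, has a density $p$ with
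\[
K^{-1}\I_{\{\lambda x\le1\}}\le\frac{p(l,l+x)}{\lambda^2(\lambda x)^{\nu-1}}\le Ke^{-\lambda x/K},\qquad l,x>0 .
\]
Put $\kappa(h):=k_\nu(\lambda h)$, where $k_\nu(y):=\Gamma(\nu+1)^{-1}\int_0^\infty\min(z,y^2/z)z^{\nu-1}e^{-z}dz$.
\end{itemize}
A stationary renewal process with gamma gaps of shape $\nu$ and rate $\lambda$ satisfies (V2), with $K$ depending only on $\nu$. The case $\nu=1$ contains the Poisson process, and $\nu<1$ describes clustered visits.

From now on, $c$ and $C$ are positive constants that may change from line to line. They, and the constants in $\asymp$, may depend on $K,t_0,\nu$, on the smoothness and on prescribed error probabilities. They never depend on $n$, on $\lambda$ or on the particular law. The function $k_\nu$ increases to one, and splitting its integral at $z=y$ gives, for $y\le1$,
\begin{equation}\label{knu}
k_\nu(y)\asymp y^{1+\nu}\ \ (\nu<1),\qquad k_1(y)\asymp y^2\log(e/y),\qquad k_\nu(y)\asymp y^2\ \ (\nu>1).
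\end{equation}
In each design $\kappa(h)$ is nondecreasing, $\kappa(h)/h^2$ is nonincreasing, and $ch^2\le\kappa(h)\le1$ for $h\le1$. For large $z$ we can therefore define $h_s(z)\in(0,1)$ and the rate $r_s(z)$ by
\begin{equation}\label{rate}
z\,h_s(z)^{2s+1}\kappa(h_s(z))=1,\qquad r_s(z):=h_s(z)^s ,
\end{equation}
and we have
\begin{equation}\label{hbounds}
z^{-1/(2s+1)}\le h_s(z)\le Cz^{-1/(2s+3)}.
\end{equation}
Section \ref{example} evaluates $r_s$. Given a design satisfying (V0), (V1) or (V2), including the law of its visits, $\mathcal P_s$ denotes the set of laws that satisfy (M), (D) and (S).

\section{Test for Duration Dependence}

We observe $n\ge3$ independent and identically distributed histories. They are divided into three parts of size $n_1:=\lfloor n/3\rfloor$.

\subsection{Grids and log-rank statistics}

Fix $1\le j\le\log_2n$, and let $m:=2^j$ and $h:=1/m$. The bins of mesh $h$ are $[0,h],(h,2h],\dots,(1-h,1]$. Let $\tau(t)$ be the left endpoint of the bin containing $t$. We identify $\mathbf c\in\mathbb R^{m^2}$ with the function $f$ that takes these values on the $m^2$ grid squares, so that $\iint f^2=h^2|\mathbf c|^2$. There are two variants $k=1,2$ of a risk indicator $W(t)$ and a covariate $x(t)\in\mathbb R^{m^2}$:
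\begin{align*}
k=1:&\quad W(t):=Y(t)\I_{\{R\le\tau(t)\}}, && \mathbf c^\top x(t):=f(t,R),\\
k=2:&\quad W(t):=Y(t)\I_{\{R\le\tau(t),\,L>0\}}, && \mathbf c^\top x(t):=\frac1{R-L}\int_L^Rf(t,u)\,du .
\end{align*}
If $L=R$, the average is read as $f(t,R)$, and $x(t):=0$ if $W(t)=0$. Both processes are observable and predictable. We have $|x(t)|\le1$, and only the $m$ coordinates that belong to the age bin of $t$ can be nonzero.

In one part of the sample, let $\bar x(t)$ be the mean of the $x_i(t)$ with $W_i(t)=1$. For a vector $\mathbf c$ put $d_i(t):=\mathbf c^\top(x_i(t)-\bar x(t))$, and let $v(t)$ be the mean of the $d_i(t)^2$ with $W_i(t)=1$. Empty means are zero. Define
\begin{gather*}
\hat G:=\sum_i\int_0^1W_ix_ix_i^\top dt,\qquad Z:=\sum_i\int_0^1W_i(x_i-\bar x)\,dN_i,\\
Q(\mathbf c):=\frac13\sum_i\int_0^1W_i(d_i^2+2v)\,dN_i .
\end{gather*}
Thus $Z$ is a vector of log-rank statistics. Let $G:=\IE\hat G$ and $\mu:=\IE Z$. Let $\bar a(t):=\IE[a(t,O(t))\mid W(t)=1]$, taken as zero if $\IE W(t)=0$. The next lemma is proved in Appendix \ref{minor}.

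\begin{Lem}\label{moments}
There is a function $\iota=\iota_n$ with values in $[0,1]$, satisfying $\iota(t)\ge1-1/(n_1\IE W(t))$ whenever $\IE W(t)>0$, such that
\begin{equation}\label{mu}
\mu=n_1\int_0^1\iota(t)\,\IE\big[W(t)x(t)\{a(t,O(t))-\bar a(t)\}\big]dt .
\end{equation}
For every $\mathbf c$, $\Var(\mathbf c^\top Z)\le6K^2\mathbf c^\top G\mathbf c$ and $\IE Q(\mathbf c)\le K\mathbf c^\top G\mathbf c$.
\end{Lem}

\subsection{Level and power on one grid}

Superscripts now indicate the part of the sample. With $\eta:=24h\log n$ put
\[
H:=(\hat G^{(1)}+\eta I)^{-1},\qquad \hat{\mathbf c}:=\frac{HZ^{(2)}}{(Z^{(2)\top}HZ^{(2)})^{1/2}},\qquad S_{jk}:=\frac{\sqrt2\,(\hat{\mathbf c}^\top Z^{(3)})^+}{1+Q^{(3)}(\hat{\mathbf c})/2},
\]
where $\hat{\mathbf c}:=0$ if $Z^{(2)}=0$. The matrix $H$ adjusts the weights to the unknown law of the visits.

\begin{Sa}\label{level}
Under $H_0$, $P(S_{jk}^2\ge y)\le e^{-y/2}$ for all $y>0$.
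\end{Sa}

\begin{proof}
We use the inequality $e^{z-z^2/6}\le1+z+z^2/3$ of \citet{Delyon}. It holds because $\log(1+z+z^2/3)-z+z^2/6$ vanishes at zero and has derivative $z^3/(9+9z+3z^2)$.

Condition on the first two parts, so that $\hat{\mathbf c}$ is fixed, and let $\theta:=(y/2)^{1/2}$. Let $U_t$ and $Q_t$ be $\hat{\mathbf c}^\top Z^{(3)}$ and $Q^{(3)}(\hat{\mathbf c})$ with the integrals stopped at $t$. Put $E_t:=\exp(\theta U_t-\theta^2Q_t/2)$. The $N_i$ are independent and have continuous compensators, so they have no common jumps. Hence
\[
dE_t=E_{t-}\sum_iW_i\big(e^{\theta d_i-\theta^2d_i^2/6-\theta^2v/3}-1\big)dN_i(t).
\]
Under $H_0$ every $W_i\,dN_i$ has compensator $W_i\beta(t)\,dt$. Since $\sum_iW_id_i=0$,
\[
\sum_iW_ie^{\theta d_i-\theta^2d_i^2/6-\theta^2v/3}\le e^{-\theta^2v/3}(1+\theta^2v/3)\sum_iW_i\le\sum_iW_i .
\]
So $E$ is a nonnegative local supermartingale, and $\IE E_1\le1$. If $S_{jk}^2\ge y$, then $U_1\ge\theta(1+Q_1/2)$ and therefore $E_1\ge e^{\theta^2}=e^{y/2}$. Markov's inequality ends the proof.
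\end{proof}

The power is governed by the signal
\begin{equation}\label{Delta}
\Delta_{jk}:=\max_{\mathbf c\ne0}\frac{(\mathbf c^\top\mu)^2}{\mathbf c^\top G\mathbf c+\eta|\mathbf c|^2}.
\end{equation}
The following bound, proved in Appendix \ref{proofpower}, needs only (M).

\begin{Sa}\label{power}
For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$ and $K$, such that for all $y\ge1$,
\[
\Delta_{jk}\ge C_\epsilon(y+m\sqrt y)\quad\text{implies}\quad P(S_{jk}^2\ge y)\ge1-\epsilon-1/n .
\]
\end{Sa}

\subsection{Search over grids}

The test statistic is the penalised maximum
\[
\Lambda_n:=\max_{1\le j\le\log_2n,\ k=1,2}\big\{S_{jk}^2-2\log(2j(j+1))\big\}.
\]
At level $\gamma\in(0,1)$ we reject $H_0$ if $\Lambda_n\ge2\log(1/\gamma)$, the upper $\gamma$-quantile of $\chi_2^2$.

Four results prepare the main theorem. The first says that a duration effect always shows in the dependence of mortality on the age at diagnosis. Its proof is in Appendix \ref{proofident}.

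\begin{Lem}\label{ident}
Let the design be exact, or let (I) and (F) hold. Under $H_1$ there is a $j$ with $\liminf_n\Delta_{j1}/n>0$.
\end{Lem}

For a mesh $h\le t_0$, an \emph{$h$-step function} is constant on the grid squares and vanishes unless $t>t_0$ and $u\le\tau(t)$. We call $a$ \emph{$\delta$-resolved at mesh $h$} if $\|a^\circ-f\|\le\delta\rho$ for some $h$-step function $f$. Step functions are known to suffice for testing at every smoothness \citep[see][]{Arias}. Appendix \ref{minor} proves the version we need.

\begin{Lem}\label{approx}
Under (S), for every $\delta\in(0,1)$ there is $c_\delta>0$ such that $a$ is $\delta$-resolved at every mesh $h\le c_\delta\min(1,\rho^{1/s})$.
\end{Lem}

The central step is the following, with proof in Appendix \ref{proofsignal}.

\begin{Sa}\label{signal}
Let (D) and one of (V0), (V1), (V2) hold. There are $\delta\in(0,1)$, $c>0$ and integers $j_0,n_0$, depending only on $K,t_0,\nu$, with the following property. Let $n\ge n_0$, and let $a$ be $\delta$-resolved at a mesh $h$ with
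\[
2^{j_0}/n\le h\le\delta\qquad\text{and}\qquad nh\kappa(h)\ge\log n .
\]
Then $\Delta_{jk}\ge c\,n\kappa(h)\rho^2$ for a pair $(j,k)$ with $2^j\le2^{j_0}/h$. The pair depends only on $h$, the design and the constants.
\end{Sa}

The last result shows that $\kappa(h)$ cannot be improved. Let $P_0$ be the uncensored healthy-ill-dead model in which both intensities equal one. It satisfies $H_0$. The proof is in Appendix \ref{prooflower}.

\begin{Lem}\label{lower}
Let one of (V0), (V1), (V2) hold and fix $s_2>0$. For every mesh $h\le c$, every $s\in(0,s_2]$ and $0<\vartheta\le ch^s$ there is a finite family of laws in $\mathcal P_s$, each with $\rho\ge c\vartheta$, such that the following holds. The average $\mathcal L_h$ of their likelihood ratios to $P_0$, for a common enlargement of the $n$ observations, satisfies
\[
\IE_0\mathcal L_h^2\le\exp\big(Cn^2\vartheta^4h^2\kappa(h)^2\big).
\]
For two different meshes, with any such amplitudes, $\IE_0\mathcal L_h\mathcal L_{h'}=1$. The constants depend on the smoothness only through $s_2$.
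\end{Lem}

\begin{Sa}\label{main}
Let (M) hold, and put $\tilde n:=n/\sqrt{\log\log n}$.
\begin{itemize}
\item[(a)] Under $H_0$, $P(\Lambda_n\ge y)\le e^{-y/2}$ for all $n\ge3$ and $y\ge0$. In particular, the test has level $\gamma$.
\item[(b)] Let the design be exact, or let (I) and (F) hold. Then $P(\Lambda_n>k_n)\to1$ for every law in $H_1$ and every sequence $k_n=o(n)$. If the visits satisfy (I) but not (F), some law in $H_1$ gives the observations the same distribution as $P_0$.
\end{itemize}
Now let one of (V0), (V1), (V2) hold, and fix $\epsilon\in(0,1)$, $s>0$ and $0<s_1<s_2$. There are $c,C,n_0$, not depending on $\lambda$ or on the particular law of the visits, such that for $n\ge n_0$:
\begin{itemize}
\item[(c)] The test has power at least $1-\epsilon$ at every law in $\mathcal P_s$ with $\rho\ge Cr_s(\tilde n)$. If the class $\mathcal P_s$ is known, one of the level-$\gamma$ tests $\{S_{jk}^2\ge2\log(1/\gamma)\}$ has this power whenever $\rho\ge Cr_s(n)$.
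\item[(d)] Every test of level $\gamma$, even if it uses the law of the visits, has power at most $\gamma+\epsilon$ at some law in $\mathcal P_s$ with $\rho\ge cr_s(n)$. For some $s'\in[s_1,s_2]$ it also has power at most $\gamma+\epsilon$ at a law in $\mathcal P_{s'}$ with $\rho\ge cr_{s'}(\tilde n)$.
\end{itemize}
\end{Sa}

\begin{proof}
(a) By Theorem \ref{level}, the probability is at most $\sum_{k=1}^2\sum_{j\ge1}e^{-y/2}/(2j(j+1))=e^{-y/2}$.

(b) Take $j$ from Lemma \ref{ident} and $y:=|k_n|+1+2\log(2j(j+1))$. Then $y+m\sqrt y=o(n)$, so Theorem \ref{power} applies for every $\epsilon$ once $n$ is large.

If (F) fails, some interval $(v_0,v_1)$ with $v_1<1$ is almost surely free of visits. Under $P_0$, the onset age $O$ and the age at death $T$ have density $e^{-t}$ on $0<u<t$. Add $\vartheta\psi_1(u)\psi_2(t)$ to it. Here $\psi_1$ and $\psi_2$ are smooth nonzero functions with integral zero and compact supports in $(v_0,v_1)$ and $(v_1,1)$, and $\vartheta>0$ is small. The new death intensity equals one for $u\notin(v_0,v_1)$. It cannot equal one everywhere, because the law of $O$ is unchanged while that of $(O,T)$ has changed. So $H_1$ holds. The observations are a function of the visits, $T$ and $O\I_{\{O\notin(v_0,v_1)\}}$, whose joint law is unchanged.

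(c) Let $h_*:=h_s(\tilde n)$ and let $h$ be the mesh in $(h_*/2,h_*]$. Then $\kappa(h)\ge\kappa(h_*)/4$, so $nh\kappa(h)\ge h_*^{-2s}/8$ by \eqref{rate}. By \eqref{hbounds}, $h$ meets the displayed conditions of Theorem \ref{signal} for large $n$. Let $\rho\ge C_0h_*^s$. If $C_0$ is large, Lemma \ref{approx} shows that $a$ is $\delta$-resolved at mesh $h$. Hence, for a pair $(j,k)$ with $m\le2^{j_0+1}/h_*$,
\[
\Delta_{jk}\ge c\,C_0^2\,n\kappa(h_*)h_*^{2s}=c\,C_0^2\sqrt{\log\log n}\,/h_* .
\]
The test rejects if $S_{jk}^2\ge y:=2\log(1/\gamma)+2\log(2j(j+1))$. We have $1\le y\le C\log\log n$, and so $y+m\sqrt y\le C\sqrt{\log\log n}/h_*$. For large $C_0$, Theorem \ref{power} with $\epsilon/2$ gives the first claim. The second follows in the same way with $h_*:=h_s(n)$ and $y:=\max(1,2\log(1/\gamma))$.

(d) Let $\mathcal L$ be the likelihood ratio of a mixture of alternatives to $P_0$. By the Cauchy-Schwarz inequality, a test of level $\gamma$ has average power at most $\gamma+(\IE_0\mathcal L^2-1)^{1/2}$. For the first claim, use Lemma \ref{lower} with the mesh $h\in(h_s(n)/2,h_s(n)]$ and $\vartheta=c_0h^s$. By \eqref{rate}, $\IE_0\mathcal L_h^2\le\exp(Cc_0^4)$, which is at most $1+\epsilon^2$ for small $c_0$.

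For the second claim let $h_i:=h_{s_i}(\tilde n)$, so that $h_1<h_2$. From \eqref{rate} and $\kappa(h_1)\ge(h_1/h_2)^2\kappa(h_2)$ we get
\[
(h_1/h_2)^{2s_1+3}\le h_2^{2(s_2-s_1)} .
\]
By \eqref{hbounds}, $[h_1,h_2]$ thus contains at least $c\log n$ meshes. Each equals $h_{s'}(\tilde n)$ for some $s'\in[s_1,s_2]$, by continuity. Give it the amplitude $\vartheta=c_0h^{s'}$, and let $\mathcal L$ be the average of the $\mathcal L_h$ over these meshes. Lemma \ref{lower} yields
\[
\IE_0\mathcal L^2-1\le\frac{\exp(Cc_0^4\log\log n)}{c\log n},
\]
which tends to zero for small $c_0$.
\end{proof}

Along a fixed direction, neither roughness nor coarsening affects the rate.

\begin{Kor}
Let (D) and one of (V0), (V1), (V2) hold for a sequence of laws with $a(t,u)=\beta_n(t)+\varepsilon_na_1(t,u)$, where $a_1$ is bounded and measurable with $\|a_1^\circ\|>0$. If $n\varepsilon_n^2\to\infty$, the power tends to one.
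\end{Kor}

\begin{proof}
The step functions are dense in $L^2(\X)$, so all these intensities are $\delta$-resolved at one fixed mesh $h\le\delta$. Theorem \ref{signal} gives $\Delta_{jk}\to\infty$ with bounded $j$, and Theorem \ref{power} applies.
\end{proof}

\section{Design example: Screening for dementia}\label{example}

Put $\lambda_*:=n^{1/(2s+1)}$. Under (V2), equation \eqref{rate} reads $y^{2s+1}k_\nu(y)=(\lambda/\lambda_*)^{2s+1}$ for $y=\lambda h_s(n)$. With \eqref{knu} we obtain the following minimax rates.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Design & Order of $r_s(n)$\\
\hline
(V0), or (V2) with $\lambda\ge\lambda_*$ & $n^{-s/(2s+1)}$\\
(V2) with $\lambda\le\lambda_*$ and $\nu<1$ & $(n\lambda^{1+\nu})^{-s/(2s+2+\nu)}$\\
(V2) with $\lambda\le\lambda_*$ and $\nu=1$ & $(n\lambda^2\log(e\lambda_*/\lambda))^{-s/(2s+3)}$\\
(V2) with $\lambda\le\lambda_*$ and $\nu>1$ & $(n\lambda^2)^{-s/(2s+3)}$\\
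(V1) & $n^{-s/(2s+3)}$\\
\hline
\end{tabular}
\end{center}

In particular, visits are as good as exact onset dates, in order of magnitude, if and only if $\lambda/\lambda_*$ stays away from zero.

Take $s=2$, which corresponds to the smoothness in the dementia study of \citet{Radloff}. Their kernel estimator has a standard error of order $(nb^2)^{-1/2}$ for bandwidth $b$. Under their condition $nb^6\to0$ this is of larger order than $n^{-1/3}$. With the same exact data, effects of order $n^{-2/5}$ are detectable. With a single screening per person the rate is $n^{-2/7}$, and of order $n^{1/5}$ screenings restore $n^{-2/5}$.

The result also shows how to spend a budget of $B=n\lambda$ examinations. Equation \eqref{rate} becomes $Bh^{2s+2}k_\nu(y)/y=1$, and $k_\nu(y)/y$ tends to zero at both $0$ and $\infty$. The best rate is therefore $B^{-s/(2s+2)}$, attained for $\lambda\asymp B^{1/(2s+2)}$. For $s=2$, examining $B^{5/6}$ persons $B^{1/6}$ times each gives $B^{-1/3}$, while examining $B$ persons once gives only $B^{-2/7}$.

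\section{Discussion}

Part (a) of Theorem \ref{main} does not use (I). The level is therefore kept if symptoms prompt the visits, provided that (M) holds, so that the visits carry no further information on mortality. In the exact design, several types of transition can be tested together. One takes the maximum of their statistics and subtracts twice the logarithm of their number. Level and consistency carry over by the union bound, whatever the dependence between the statistics.

The $\chi_2^2$ distribution is an upper bound for $\Lambda_n$, not its limit. The test is conservative, its constants have not been optimised, and we have not studied it by simulation or on data. The rates require (D) on all of $\X$. They do not cover schedules with a minimal distance between visits, although parts (a) and (b) do.

\appendix

\section{Proofs of intermediate results}

\subsection{Lemmas \ref{moments} and \ref{approx}}\label{minor}

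\begin{proof}[Proof of Lemma \ref{moments}]
Write $w_i:=\mathbf c^\top x_i$ and $a_i:=a(t,O_i(t))$. Then
\[
\mathbf c^\top Z=\sum_i\int W_id_i\,dM_i+\int A(t)\,dt,\qquad A(t):=\sum_iW_id_ia_i .
\]
We have $\sum_iW_iv=\sum_iW_id_i^2\le\sum_iW_iw_i^2$. This gives the bound on $\IE Q(\mathbf c)$. It also shows that the martingale term, which has mean zero, has variance at most $K\mathbf c^\top G\mathbf c$.

Fix $t$. The size $B:=\sum_iW_i(t)$ of the risk set is binomial. Given the risk set, the pairs $(w_i,a_i)$ in it are independent with the law conditional on $W=1$. For $B\ge2$, $A(t)$ is $B-1$ times their sample covariance. Hence
\[
\IE[A(t)\mid B]=(B-1)^+\operatorname{Cov}(w,a\mid W=1),
\]
which is \eqref{mu} with $\iota(t):=\IE(B-1)^+/\IE B$.

Let $\sigma_t^2:=\IE[w^2\mid W=1]$. The sample covariance is a U-statistic with kernel $(w_1-w_2)(a_1-a_2)/2$, whose second moment is at most $K^2\sigma_t^2/2$. Its variance is at most $2/B$ times that moment, so $\Var(A(t)\mid B)\le BK^2\sigma_t^2$. Moreover $\Var((B-1)^+)\le\Var B\le\IE B$, so the conditional mean has variance at most $K^2\sigma_t^2\IE B$. Thus $\Var A(t)\le2K^2n_1\IE[Ww^2]$, and
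\[
\Var\int A\,dt\le\int\Var A\,dt\le2K^2\mathbf c^\top G\mathbf c .
\]
Finally, $2(K+2K^2)\le6K^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{approx}]
The function $a^\circ(t,u)=a_1(t,u)-\int_0^1a_1(t,tv)\,dv$ has smoothness $s$ with constant $C$. Let $\varepsilon$ be a negative power of two with $h/\varepsilon\le t_0$. The grid of mesh $h/\varepsilon$ cuts $\X$ into squares and half-squares. Taylor expansion on each gives a piecewise polynomial $g$ of degree less than $s$ with $\|a^\circ-g\|\le C(h/\varepsilon)^s$. Let $f$ be the $h$-step function that equals the average of $g$ on each square of mesh $h$ contained in $\X$.

Rescale a cell to the unit square or half-square. There $g\mapsto g-f$ is a linear map on a finite-dimensional space of polynomials. As $\varepsilon\to0$ it tends to zero in $L^2$ for each polynomial, and hence in operator norm. Fix $\varepsilon$ so that both operator norms are at most $\delta/3$. If $C(h/\varepsilon)^s\le\delta\rho/3$, then
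\[
\|a^\circ-f\|\le\delta\rho/3+(\delta/3)(\rho+\delta\rho/3)\le\delta\rho.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{power}}\label{proofpower}

We use the matrix Chernoff bound \citep[Theorem 1.1]{Tropp} in the following form. Let independent positive semidefinite $d\times d$ matrices have norms at most $b$, and let their expectations sum to $I$. Then the smallest eigenvalue of their sum is below $1/2$ with probability at most $de^{-1/(8b)}$.

Each summand of $\hat G^{(1)}$ is block diagonal, with one block for each age bin, and has norm at most $h$. Multiply the summands on both sides by $(G+\eta I)^{-1/2}$. Add the deterministic matrix $\eta(G+\eta I)^{-1}$, divided into many equal parts. The bound applies with $b=h/\eta=1/(24\log n)$ and $d=m^2\le n^2$. So, except with probability $1/n$,
\begin{equation}\label{gram}
G+\eta I\preceq2H^{-1}.
\end{equation}
Put $\epsilon':=\epsilon/5$ and $\zeta:=H^{1/2}\mu$. For a maximiser $\mathbf c$ in \eqref{Delta}, we have $|\zeta|^2\ge(\mathbf c^\top\mu)^2/\mathbf c^\top H^{-1}\mathbf c$. Markov's inequality for the denominator gives $|\zeta|^2\ge\epsilon'\Delta_{jk}$, except with probability $\epsilon'$. Condition on a first part for which both events occur. With $B^2:=12K^2/\epsilon'$ and $C_\epsilon:=144B^4/\epsilon'$, we then have $|\zeta|^2\ge144B^4(y+m\sqrt y)$.

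By Lemma \ref{moments} and \eqref{gram}, $\xi:=H^{1/2}(Z^{(2)}-\mu)$ is centred with covariance at most $12K^2I$. Except with probability $2\epsilon'$, therefore, $|\xi|\le Bm$ and $|\zeta^\top\xi|\le B|\zeta|$. As $|\zeta|\ge2B$, this gives
\[
\hat{\mathbf c}^\top\mu=\frac{\zeta^\top(\zeta+\xi)}{|\zeta+\xi|}\ge\frac{|\zeta|^2}{2(|\zeta|+Bm)}\ge\min\Big(\frac{|\zeta|}4,\frac{|\zeta|^2}{4Bm}\Big)\ge3B^2\sqrt y .
\]
Since $\hat{\mathbf c}^\top H^{-1}\hat{\mathbf c}=1$, \eqref{gram} implies $\hat{\mathbf c}^\top G\hat{\mathbf c}\le2$. Now condition on the second part too, and apply Lemma \ref{moments} to the third. Except with probability $2\epsilon'$, we have $\hat{\mathbf c}^\top Z^{(3)}\ge\hat{\mathbf c}^\top\mu-B$ and $Q^{(3)}(\hat{\mathbf c})\le B^2$. Then $S_{jk}\ge2B^2\sqrt y/(1+B^2/2)\ge\sqrt y$. \qed

\subsection{Proof of Lemma \ref{ident}}\label{proofident}

We use variant 1 and show the dependence on $j$. For fixed $j$, $G/n_1$ does not depend on $n$, and $\eta=O(\log n)$. By \eqref{mu} and dominated convergence,
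\[
\mu/n_1\to\mu_j:=\int\IE\big[W_jx_j\{a(t,O(t))-\bar a_j(t)\}\big]dt .
\]
It suffices to show that $H_0$ holds if all $\mu_j$ vanish.

As $j\to\infty$, $W_j(t)$ increases to $W_\infty(t):=Y(t)\I_{\{R<t\}}$, and $\bar a_j(t)$ tends to the corresponding conditional mean, which we call $\beta(t)$. For any two dyadic bins $A$ and $A'$, the function $\I_A(t)\I_{A'}(u)$ is constant on the squares of all fine grids. Insert it and let $j\to\infty$. It follows that, for almost every $t$,
\begin{equation}\label{orth}
\IE\big[W_\infty(t)\chi(R)\{a(t,O(t))-\beta(t)\}\big]=0
\end{equation}
for all indicators $\chi$ of dyadic bins, and hence for all bounded measurable $\chi$. In the exact design $R=O(t)$ and $W_\infty=Y$, so this is $H_0$.

In a visit design fix such a $t$, and put $F(v):=\int_{(0,v]}\{a(t,u)-\beta(t)\}\Phi_t(du)$. For rational $v<t$ choose $\chi(r):=\I_{\{r\le v\}}\operatorname{sign}F(r)$. By \eqref{orth} and \eqref{joint},
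\begin{align*}
0&=\IE\sum_{k\ge1:\,V_k\le v}\operatorname{sign}F(V_k)\,\{F(V_k)-F(V_{k-1})\}\\
&\ge\IE\sum_{k\ge1:\,V_k\le v}\{|F(V_k)|-|F(V_{k-1})|\}=\IE\big|F(\max\{V_k:V_k\le v\})\big| .
\end{align*}
So, almost surely, $F$ vanishes at all visits before $t$. If $F(v)\ne0$ for some $v<t$, then by right-continuity $F$ has no zero in some open subinterval of $(0,t)$. This contradicts (F). Hence $F=0$ on $[0,t)$, which carries $\Phi_t$, and $H_0$ holds. \qed

\section{Signal after coarsening (Theorem \ref{signal})}\label{proofsignal}

\subsection{Bounds for the visits}

\begin{Lem}\label{visits}
Let (V2) hold.
\begin{itemize}
\item[(i)] For each $u>0$, the densities at $x$ of $R(u)-u$, and of $u-L(u)$ on $\{L(u)>0\}$, are at most $C\lambda e^{-\lambda x/(2K)}$.
\item[(ii)] Let $v\in L^2(0,\tau)$ have a primitive $F$ with $\|F\|\le h\|v\|$. Then
\[
\iint_{0<l<r\le\tau}\frac{\{F(r)-F(l)\}^2}{r-l}\,p(l,r)\,dl\,dr\le C\kappa(h)\|v\|^2 .
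\]
\end{itemize}
\end{Lem}

\begin{proof}
(i) Integrating $p$ over the other endpoint gives at most $K\lambda\int_{\lambda x}^\infty z^{\nu-1}e^{-z/K}dz$. For $R(u)$, the event $L(u)=0$ adds at most $K\lambda e^{-\lambda x/K}$.

(ii) We have $\int_0^{\tau-x}\{F(l+x)-F(l)\}^2dl\le\min(x^2,4h^2)\|v\|^2$, by the Cauchy-Schwarz and triangle inequalities. With $z=\lambda x$, the double integral is at most
\[
K\|v\|^2\int_0^\infty\min\{z,4(\lambda h)^2/z\}\,z^{\nu-1}e^{-z/K}dz\le Ck_\nu(\lambda h)\|v\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of the theorem}

We may assume $\rho>0$. Set $\lambda:=\infty$ under (V0) and $\lambda:=1$ under (V1). Let $f$ be an $h$-step function with $\|a^\circ-f\|\le\delta\rho$. The statistic will have a mesh $h'\le h$, to which $\tau$, $W$, $\iota$ and $\bar a$ refer. Variant 2 will be used only under (V2). If $\mathbf c$ corresponds to an $h'$-step function $f_1$, then
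\begin{equation}\label{ridge}
\eta|\mathbf c|^2=24(\log n)\|f_1\|^2/h'\le24(h/h')\,n\kappa(h)\|f_1\|^2 .
\end{equation}

\emph{Step 1: The centred signal is correlated with $f$.} Put $\varepsilon:=t_0/(24K^2)$ and require $\delta\le\varepsilon$. Let $\pi(t,u)$ be the probability that $W(t)=1$, given $Y(t)=1$ and $O(t)=u$. It is $\I_{\{u\le\tau(t)\}}$ under (V0). Otherwise it is $P(R(u)\le\tau(t))$ for variant 1 and $P(R(u)\le\tau(t),L(u)>0)$ for variant 2.

For $\varepsilon\le u\le\tau(t)-\varepsilon$ we have $\pi\ge p_0$, for a constant $p_0>0$. Indeed $\pi\ge\varepsilon/K$ under (V1). Under (V2), the gaps of length at most $\varepsilon/\lambda$ that cover $u$ give
\[
\pi\ge K^{-1}\int_0^{\varepsilon/\lambda}x\lambda^2(\lambda x)^{\nu-1}dx=\frac{\varepsilon^{\nu+1}}{K(\nu+1)} .
\]
For $t>t_0$ we have $\tau(t)\ge t_0$, so $\IE W(t)=\int q\pi\,du\ge p_0(t_0-2\varepsilon)/K$. Hence $\iota(t)\ge1/2$ for $n\ge n_0$.

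On $\X$ define $e:=a-\bar a$, $\sigma:=\|e\|$ and $g:=\iota qe$. Then $a^\circ=e+b$ with $b(t)=-t^{-1}\int_0^te\,du$. Since $a^\circ$ is orthogonal to the functions of age,
\[
\rho\le\sigma,\qquad\|f\|\le2\sigma,\qquad\|g\|\le K\sigma .
\]
Split $\int_0^te\,du$ into the range $[\varepsilon,\tau(t)-\varepsilon]$ and the rest, which has length at most $3\varepsilon$. The Cauchy-Schwarz inequality gives $\|b\|^2\le(2/t_0)\{\langle\pi e,e\rangle/p_0+3\varepsilon\sigma^2\}$. As $e(e+b)\ge(e^2-b^2)/2$,
\[
\langle g,a^\circ\rangle\ge\frac{\sigma^2}{4K}-\frac K2\|b\|^2\ge\frac{\sigma^2}{8K}-\frac K{t_0p_0}\langle\pi e,e\rangle .
\]
By the definition of $\bar a$, we have $\int q\pi e\,du=0$ for each $t$. Therefore
\[
\langle g,\pi a^\circ\rangle=\langle\iota q\pi e,e\rangle\ge\langle\pi e,e\rangle/(2K).
\]
Put $A:=2K^2/(t_0p_0)$, $\varpi:=(1+A\pi)/(1+A)$ and $c_1:=1/(16K(1+A))$. The last two displays give $\langle g,\varpi a^\circ\rangle\ge2c_1\sigma^2$. Now fix $\delta:=\min(\varepsilon,c_1/K)$. Since $0\le\varpi\le1$, the function $\chi:=\varpi f$ satisfies
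\begin{equation}\label{corr}
\langle g,\chi\rangle\ge c_1\sigma^2,\qquad\|\chi\|\le2\sigma .
\end{equation}
None of these constants depends on $h'$.

\emph{Step 2: Frequent visits.} Let $\lambda h\ge C_1$, with $C_1\ge1$ chosen below. This excludes (V1). Take variant 1 with $h'=h$, and let $\mathbf c$ correspond to $f$, extended by zero. Put $\tilde f(t,u):=\IE f(t,R(u))$, and $\tilde f:=f$ under (V0). Because $f(t,r)=0$ for $r>\tau(t)$, \eqref{mu} gives $\mathbf c^\top\mu=n_1\langle g,\tilde f\rangle$.

A shift by $x$ in the second argument changes $f$ by at most $4(x/h)\|f\|^2$ in squared norm. Under (V2), Jensen's inequality and Lemma \ref{visits}(i) thus give
\[
\|\tilde f-f\|^2\le C\|f\|^2/(\lambda h),\qquad\mathbf c^\top G\mathbf c\le Cn_1\|f\|^2 .
\]
For $u\le\tau(t)$ we also have $1-\varpi\le1-\pi\le Ce^{-\lambda(\tau(t)-u)/(2K)}$. The integral of this bound over a bin is at most $C/\lambda$, and $f$ is constant on the bin. So $\|\chi-f\|^2\le C\|f\|^2/(\lambda h)$. Under (V0), $\tilde f=\chi=f$ and $\mathbf c^\top G\mathbf c\le Kn_1\|f\|^2$.

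Fix $C_1$ so large that \eqref{corr} implies $\langle g,\tilde f\rangle\ge c_1\sigma^2/2$. With \eqref{ridge} we obtain $\Delta_{jk}\ge cn\sigma^2\ge cn\kappa(h)\rho^2$.

\emph{Step 3: Increments of the integrated signal.} From now on $\lambda h<C_1$. Let $\ell:=\varepsilon_1h$ and $h':=\varepsilon_2\ell$, where $\varepsilon_1,\varepsilon_2$ are small powers of two, chosen in this order. They define $2^{-j_0}:=\varepsilon_1\varepsilon_2$. Take variant 1 under (V1) and variant 2 under (V2).

For $t>t_0$ and $u\le\tau(t)$, let $\bar g(t,u)$ be the average of $g(\cdot,u)$ over the age bin of mesh $h'$ containing $t$, and let $F(t,u):=\int_0^u\bar g(t,v)\,dv$. Both are zero elsewhere. Then $\|\bar g\|\le K\sigma$. Since $\chi$ is constant in $t$ on these bins and vanishes for $u>\tau(t)$, \eqref{corr} holds with $\bar g$ in place of $g$. Define
\begin{align*}
\omega(x)^2&:=\int_{t_0}^1\int_0^{(\tau(t)-x)^+}\{F(t,l+x)-F(t,l)\}^2\,dl\,dt,\\
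\chi_\ell(t,u)&:=\frac1\ell\int_{u-\ell}^u\chi(t,l)\I_{\{0<l<\tau(t)-\ell\}}\,dl .
\end{align*}
Fubini's theorem and the Cauchy-Schwarz inequality give $\langle\bar g,\chi_\ell\rangle\le\omega(\ell)\|\chi\|/\ell$.

The difference $|\pi(t,u)-\pi(t,u')|$ is at most the probability of a visit between $u$ and $u'$, and so at most $C\lambda|u-u'|$. If $u$ is further than $\ell$ from the multiples of $h$, it follows that $|\chi_\ell-\chi|\le C\lambda\ell|f|$. Within distance $\ell$ of such a multiple, $|\chi_\ell|$ and $|\chi|$ are bounded by the larger of the two adjacent values of $|f|$. Hence
\[
\|\chi_\ell-\chi\|\le C\big(\lambda\ell+\sqrt{\ell/h}\big)\|f\|\le C\big(C_1\varepsilon_1+\sqrt{\varepsilon_1}\big)\sigma .
\]
Fix $\varepsilon_1$ so small that $\langle\bar g,\chi_\ell\rangle\ge c_1\sigma^2/2$ and $\lambda\ell\le t_0/6$. Then, for every $\varepsilon_2$,
\begin{equation}\label{omega}
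\omega(\ell)\ge c_1\ell\sigma/4 .
\end{equation}

\emph{Step 4: One visit.} Under (V1), let $\mathbf c$ correspond to the $h'$-step function $f_1$ formed by the averages of $F$ over the squares. By \eqref{omega}, $\|F\|\ge\omega(\ell)/2\ge c_1\ell\sigma/8$. Also $\|F-f_1\|\le h'\|\bar g\|\le K\varepsilon_2\ell\sigma$. Choose $\varepsilon_2$ so that $\|F-f_1\|\le\|F\|/(2K^2)$. By \eqref{mu} and \eqref{joint},
\[
\mathbf c^\top\mu=n_1\iint f_1(t,r)F(t,r)p_1(r)\,dr\,dt\ge\frac{n_1\|F\|^2}{2K},\qquad\mathbf c^\top G\mathbf c\le n_1K\|F\|^2 .
\]
With \eqref{ridge}, $\Delta_{jk}\ge cn\|F\|^2\ge cnh^2\rho^2$.

\emph{Step 5: Repeated visits.} Under (V2), consider the positive semidefinite form
\[
J(v,v'):=\int_{t_0}^1\iint_{0<l<r\le\tau(t)}\frac{\int_l^rv(t,u)\,du\int_l^rv'(t,u)\,du}{r-l}\,p(l,r)\,dl\,dr\,dt,
\]
and write $J(v):=J(v,v)$. Let $\mathbf c$ now correspond to the $h'$-step function $f_1$ formed by the averages of $\bar g$. By \eqref{mu}, \eqref{joint} and $q\le K$,
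\begin{equation}\label{form}
\mathbf c^\top\mu=n_1J(f_1,\bar g),\qquad\mathbf c^\top G\mathbf c\le n_1KJ(f_1).
\end{equation}
We first bound $J(\bar g)$ from below, using gaps of all lengths between $\ell$ and $x_0:=t_0/(3\lambda)$. Let $\ell\le x\le x_0$, so that $\ell+2x\le\tau(t)$. For $0<l<\tau(t)-\ell$, at least one of the points $l+\ell+x$ and $l-x$ lies in $[0,\tau(t)]$. The increment of $F$ over $[l,l+\ell]$ is then the difference of two increments to that point, of lengths $x+\ell$ and $x$. Integrating over both cases gives
\[
\omega(\ell)^2\le4\omega(x+\ell)^2+4\omega(x)^2 .
\]
Multiply by $x^{\nu-2}$, which is at most $4(x+\ell)^{\nu-2}$, and integrate. The lower bound in (V2) yields
\[
\omega(\ell)^2\int_\ell^{x_0}x^{\nu-2}dx\le20\int_0^{1/\lambda}\omega(x)^2x^{\nu-2}dx\le20K\lambda^{-\nu-1}J(\bar g).
\]
By \eqref{omega}, \eqref{knu} and $\lambda\ell\le t_0/6$,
\begin{equation}\label{Jlow}
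J(\bar g)\ge c\,\sigma^2(\lambda\ell)^2\int_{\lambda\ell}^{t_0/3}z^{\nu-2}dz\ge c_2\kappa(\ell)\sigma^2,
\end{equation}
where $c_2$ does not depend on $\varepsilon_2$.

For each $t$, the primitive of $\bar g-f_1$ vanishes at the multiples of $h'$. Its norm is therefore at most $h'$ times that of $\bar g-f_1$. Lemma \ref{visits}(ii) and \eqref{knu} give
\[
J(\bar g-f_1)\le C\kappa(h')\sigma^2\le C\varepsilon_2\kappa(\ell)\sigma^2 .
\]
Choose $\varepsilon_2$ so that this is at most $J(\bar g)/4$. Then $J(f_1,\bar g)\ge J(\bar g)/2$ and $J(f_1)\le9J(\bar g)/4$. Finally, $\kappa(\ell)\ge\varepsilon_1^2\kappa(h)$ and $\|f_1\|\le K\sigma$, so \eqref{ridge} and \eqref{Jlow} give $\eta|\mathbf c|^2\le CnJ(\bar g)$. By \eqref{form}, $\Delta_{jk}\ge cnJ(\bar g)\ge cn\kappa(h)\rho^2$. \qed

\section{Least favourable alternatives (Lemma \ref{lower})}\label{prooflower}

By \citet{Daubechies} there is a compactly supported function $\psi$, with $\lceil s_2\rceil$ continuous derivatives and integral zero, such that the functions $2^{j/2}\psi(2^j\cdot-i)$, $i,j\in\mathbb Z$, are orthonormal. Write $\psi_i:=\psi(\cdot/h-i)$. Choose indices $i$ for which the $\psi_i$ are supported in disjoint subintervals of $[1/8,3/8]$, and indices $k$ with the same property for $[1/2,1]$. For small $h$, both sets can have between $c/h$ and $1/h$ elements. For signs $\theta=(\theta_{ik})$ put
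\[
\xi(t,u):=\vartheta e^{-t/2}\sum_{i,k}\theta_{ik}\psi_i(u)\psi_k(t),\qquad\bar\xi(t,u):=\int_t^1\xi(v,u)\,dv .
\]
Under $P_\theta$, let $(O,T)$ have density $e^{-t}+\xi(t,u)$ on $0<u<t$, without censoring. For small $\vartheta$ this is a probability density, because $\int\xi\,du=0$.

\emph{Membership and separation.} For $t\le1$ we have
\[
q=e^{-t}+\bar\xi,\qquad a-1=\frac{\xi-\bar\xi}{e^{-t}+\bar\xi}.
\]
The primitive of $\sum_k\theta_{ik}\psi_k$ is $O(h)$, so integration by parts gives $|\bar\xi|\le C\vartheta h$. The derivatives of order $d\le\lceil s_2\rceil$ of $\xi$ and $\bar\xi$, and hence of $a-1$, are at most $C\vartheta h^{-d}$. Distinguishing distances below and above $h$, we see that $a-1$ has smoothness $s$ with constant $C\vartheta h^{-s}$. Since $K\ge3>e$, it follows that $P_\theta\in\mathcal P_s$ for $\vartheta\le ch^s$.

Furthermore $|a-1-e^t\xi|\le C\vartheta h$. The function $e^t\xi$ is orthogonal to the functions of age and has norm at least $c\vartheta$. So $\rho\ge c\vartheta$ for small $h$.

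\emph{Likelihood ratio.} In a visit design we enlarge each observation as follows. We reveal $T$ and all scheduled visits. The visits cut $(0,1/2]$ into intervals. If $O\le1/2$, we reveal the interval that contains $O$, and otherwise we reveal $O$. The actual observation is a function of these data. Under $P_0$, given these data with $O\le1/2<T$, the onset is uniform on its interval. So one observation has likelihood ratio $1+\sum_{i,k}\theta_{ik}X_{ik}$, where
\[
X_{ik}:=\vartheta e^{T/2}\psi_k(T)\,\bar\psi_i .
\]
Here $\bar\psi_i$ is the average of $\psi_i$ over the revealed interval, and zero if $O>1/2$. In the exact design we reveal $(O,T)$ and take $\bar\psi_i:=\psi_i(O)$. In both cases $\IE_0X_{ik}=0$ and
\begin{equation}\label{cov}
\IE_0X_{ik}X_{i'k'}=\vartheta^2J_0(\psi_i,\psi_{i'})\int\psi_k\psi_{k'}\,dt .
\end{equation}
In a visit design $J_0(v,v'):=\IE\sum_A|A|^{-1}\int_Av\int_Av'$, with the sum over the intervals $A$ above. In the exact design $J_0(v,v'):=\int vv'$. Formula \eqref{cov} holds also for two different meshes, with the product of their amplitudes, and then its last factor vanishes. This proves $\IE_0\mathcal L_h\mathcal L_{h'}=1$.

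\emph{Second moment.} We claim that $J_0(v,v)\le C\kappa(h)\|v\|^2$ for $v$ in the span of the $\psi_i$. This is trivial under (V0). Otherwise, note that the primitive $F$ of $v$ is supported in $[1/8,3/8]$ and satisfies $\|F\|\le Ch\|v\|$. Intervals between two visits occur only under (V2). They contribute at most $C\kappa(Ch)\|v\|^2\le C\kappa(h)\|v\|^2$, by Lemma \ref{visits}(ii). An interval with endpoint $0$ or $1/2$ contributes only if its other endpoint lies in $[1/8,3/8]$. Its length is then at least $1/8$. The density of that endpoint is bounded there, uniformly in $\lambda$, by (V1), or by (V2) and Lemma \ref{visits}(i). These intervals therefore contribute at most $C\|F\|^2\le C\kappa(h)\|v\|^2$, which proves the claim.

The $\psi_i$ are orthogonal with squared norm $h$, and so are the $\psi_k$. The covariance matrix $\Sigma$ in \eqref{cov} thus has norm at most $C\vartheta^2h^2\kappa(h)$, and its dimension is at most $h^{-2}$. Let $\theta,\theta'$ be independent uniform sign vectors. Using $1+z\le e^z$ and $\cosh z\le e^{z^2/2}$, we obtain
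\[
\IE_0\mathcal L_h^2=\IE(1+\theta^\top\Sigma\theta')^n\le\IE e^{n\theta^\top\Sigma\theta'}\le\IE e^{n^2|\Sigma\theta|^2/2}\le\exp\big(Cn^2\vartheta^4h^2\kappa(h)^2\big).
\]
The first inequality is valid because $1+\theta^\top\Sigma\theta'$ is the expectation of a product of likelihood ratios, and so is nonnegative. \qed

\end{document}
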